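# STV Winners with Absent Votes: A Single-Exponential Approximation Scheme and a Factorial Lower Bound under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which of $m$ candidates can still win a single transferable vote (STV) election when $t$ votes are absent? The standard method searches the $m!$ elimination orders. We determine when this can be avoided, for votes that have either a constant length limit $\ell\ge2$ or no length limit. In time $(1/\varepsilon)^{O(m)}$, times a polynomial in the number of votes, we list every candidate who can win with $t$ absent votes and no candidate who needs more than $(1+\varepsilon)t$. The exact list can be computed in time $m^{O(m)}$. Under the Exponential Time Hypothesis (ETH), both bounds are optimal up to the constant in the exponent, the first for every fixed $\varepsilon\le1/6$. This holds even for top-2 votes and polynomially many voters. The $m^{\Omega(m)}$ lower bound also applies to the margin of victory.

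## 1 Introduction

Voting turns the preferences of many agents into one decision, and that decision is often wanted before every vote has arrived. Under STV, also called instant-runoff or ranked-choice voting, a few late votes can change an early elimination and every transfer after it.

**Example 1.** A city has counted its in-person votes and is waiting for 10,000 mail votes. It wants to publish a list of the candidates who can still win. The list must not omit a possible winner. It would do little harm, however, to include a candidate who needs 10,100 further votes.

Han, Marian, and Xia [9] call this the *winner with absent votes* (WAV) problem. They prove it NP-complete for STV with top-$\ell$ votes, for every constant $\ell\ge2$, and polynomial for a fixed number $m$ of candidates. Real elections have many votes and a moderate number of candidates, so the dependence on $m$ is what matters.

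Existing methods search elimination orders, of which there are $m!$. The implementation of Jelvani and Marian [15] exceeded its two-hour limit on several 2021 New York City contests with ten or more candidates, and minor candidates had to be discarded heuristically. For many ordering problems, dynamic programming over subsets reduces $m!$ to $2^{O(m)}$. NP-completeness does not exclude such an improvement here.

This leads to our question: **Can the possible winners of an STV election be found without a factorial search?**

### 1.1 Our Contribution

Under ETH, the answer is no for the exact problem. It is yes as soon as any fixed relative slack in the number of absent votes is allowed. We write $\varepsilon$-WAV for the problem with slack $\varepsilon$.

| Problem | Upper bound | Impossible under ETH |
|---|---|---|
| $\varepsilon$-WAV | $(1/\varepsilon)^{O(m)}$ (Theorem 1) | $(1/\varepsilon)^{\gamma m}$, for each fixed $\varepsilon\le1/6$ (Theorem 3) |
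| WAV, constant length limit | $m^{O(m)}$ (Theorem 2) | $m^{\gamma m}$ (Theorem 3) |
| WAV, no length limit | $m^{O(m)}$ [4, 15] | $m^{\gamma m}$ (Theorem 3) |
| Margin of victory | not treated here | $m^{\gamma m}$ (Theorem 4) |

*Table 1: Running times, omitting factors polynomial in the number of votes. Votes have a constant length limit $\ell\ge2$ or no limit. The constant $\gamma>0$ is absolute.*

Both directions rest on one observation. An absent vote that rescues a candidate stays with that candidate until it is eliminated. The state of the count is therefore a set of candidates together with one number for each of them.

For the algorithm, we round each number with a precision that depends on how soon its candidate will be eliminated. On average $O(\log(1/\varepsilon))$ bits per candidate then suffice. For the lower bound, we use the same numbers as memory and encode a formula of size $q$ with only $O(q/\log q)$ candidates.

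## 2 Related Works

WAV is a form of coalitional manipulation. Bartholdi and Orlin [1] proved STV manipulation NP-complete for one manipulator, and Conitzer, Sandholm, and Lang [5] solved that case in single-exponential time. For coalitions, Coleman and Teague [4] enumerate the elimination orders and test each one greedily.

Jelvani and Marian [15] and Deshpande, Garg, and Jacobson [7, 8] combine greedy tests with pruning that is effective on real data but gives no better worst-case bound. The schedules of Section 4 formalize this greedy test. Under a length limit, the test becomes interval coloring with bounded color classes, which is NP-hard in general for classes of size four [3]. To our knowledge, neither a single-exponential approximation scheme nor a superexponential lower bound was known for WAV.

The margin of victory is also computed by searching elimination orders [2, 17]. Xia [18] proved it NP-hard. Hillebrand et al. [10] recently showed that it is NP-hard to approximate within $n^{1-\zeta}$ for $n$ voters and any $\zeta>0$. These results leave open the possibility of a $2^{O(m)}$ algorithm.

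We borrow several techniques. Rounding the states of a dynamic program goes back to Ibarra and Kim [11]. The bundling in Section 6 follows halving methods for integer programs [13, 14]. Lower bounds of the form $2^{\Omega(k\log k)}$ were developed by Lokshtanov, Marx, and Saurabh [16], and the device of grouping variables and guessing how often each value occurs is due to Cygan et al. [6]. Punishing an early elimination by a transfer to a rival comes from [1, 9].

## 3 Preliminaries

Let $M$ be a set of $m\ge2$ candidates. There are $n$ known votes and $t\ge1$ absent votes. A *top-$\ell$* vote ranks exactly $\ell$ candidates, and an *up-to-$\ell$* vote ranks between one and $\ell$.

A *format* is one of these two settings, where either $\ell\ge2$ is a constant or $\ell=m$. The case $\ell=m$ covers complete rankings and rankings of arbitrary length. Known and absent votes have the same format.

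### 3.1 Voting Rule

In each round of STV, a vote counts for its highest-ranked standing candidate, if it has one. A candidate's *score* is the number of votes counting for it. The candidate with the least score is eliminated, with ties broken by a fixed priority order. The last standing candidate wins. For convenience we add a round $m$ in which the winner stands alone.

For $i\in S\subseteq M$, let $v_S(i)$ be the number of known votes counting for $i$ when $S$ is the standing set. For distinct $e,i\in S$, put
$$\Delta_S(e,i)=v_S(e)-v_S(i)+\mathbf 1[i\text{ loses a tie against }e].$$
If each $i\in S$ holds $x(i)$ absent votes, then $e$ is eliminated exactly when $x(i)\ge x(e)+\Delta_S(e,i)$ for all $i\ne e$.

### 3.2 Computational Problems

Let $\mathrm{opt}(c)$ be the least number of added votes that can make $c$ win. Further votes with $c$ on top preserve such a win.

**Definition 1 (WAV).** **Input:** the candidates, the known votes, a number $t$, and a candidate $c$. **Determine:** whether $\mathrm{opt}(c)\le t$.

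**Definition 2 ($\varepsilon$-WAV).** On the same input, answer YES if $\mathrm{opt}(c)\le t$ and NO if $\mathrm{opt}(c)>(1+\varepsilon)t$. Either answer is allowed in between.

The *margin of victory* is the least number of votes that must be replaced to change the winner.

By the sparsification lemma [12], ETH implies that there is a $\sigma>0$ such that no deterministic $O(2^{\sigma q})$-time algorithm decides satisfiability of 3-CNF formulas with at most $q$ variables and at most $q$ clauses.

## 4 Orders and Schedules

We first describe what the absent votes must supply to realize a given elimination order.

**Example 2.** Candidates $a,b,c,d$ have ten first places each. The votes of $a$ transfer equally to $b$ and $c$, and those of $b$ transfer equally to $a$ and $d$. Ignore ties. Eliminating $a$ and then $b$ commits five absent votes to $d$. Eliminating $b$ and then $a$ commits five to $c$. The standing set is the same in both cases, but the states differ.

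Fix an order $(e_1,\dots,e_m)$ with $e_m=c$. Write $S_r=\{e_r,\dots,e_m\}$ and $\mathrm{pos}(e_r)=r$. An *array* consists of integers
$$0=x_0(i)\le x_1(i)\le\dots\le x_{\mathrm{pos}(i)}(i)\qquad(i\in M).$$
Its *load* in round $r$ is $\sum_{i\in S_r}x_r(i)$. It is a *schedule* if
$$x_r(i)\ge x_r(e_r)+\Delta_{S_r}(e_r,i)\qquad(1\le r<m,\ i\in S_{r+1}).\tag{1}$$

An array makes $x_r(i)-x_{r-1}(i)$ *requests* for candidate $i$ over the interval of rounds $[r,\mathrm{pos}(i)]$. A *chain* is a set of requests with pairwise disjoint intervals. The array *fits into $t$ votes* if its requests can be partitioned into at most $t$ chains of size at most $\ell$. In that case every load is at most $t$.

**Lemma 1.** $\mathrm{opt}(c)\le t$ if and only if some order ending in $c$ has a schedule that fits into $t$ votes.

*Proof.* Given successful added votes, take the resulting order and let $x_r(i)$ be the number of them counting for $i$ in round $r$. This is a schedule. The intervals during which one vote counts for its successive candidates form a chain of size at most $\ell$.

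Conversely, turn each chain into a vote that lists its candidates in time order. If the list is shorter than $\ell$ and omits $c$, append $c$. Fill any remaining places arbitrarily.

Suppose $e_1,\dots,e_{r-1}$ have been eliminated, where $r<m$. A vote whose chain has a request for $i$ containing $r$ counts for $i$. Hence $i$ holds at least $x_r(i)$ added votes. A vote can count for $e_r$ only if its chain has a request for $e_r$, so $e_r$ holds exactly $x_r(e_r)$. By (1), $e_r$ is eliminated. ∎

**Lemma 2.** Fix an order.

(a) If $x\le x'$ are arrays and $x'$ fits into $t$ votes, then so does $x$.

(b) If $\ell=m$, an array fits into $t$ votes if and only if every load is at most $t$.

(c) Let $x=y^1+\dots+y^\ell$ be a sum of arrays. Put $F^j_r=\sum_{r'<r}y^j_{r'}(e_{r'})$ and $F^0_r=0$. If nonnegative integers $b_1,\dots,b_\ell$ satisfy
$$F^j_r+\sum_{i\in S_r}y^j_r(i)\le F^{j-1}_r+b_j\qquad\text{for all }r,j,\tag{2}$$
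then $x$ fits into $\sum_j b_j$ votes. Conversely, an array that fits into $t$ votes has such a decomposition with $b=(t,0,\dots,0)$.

*Proof.* For (a), sort the requests for each candidate by their start. Each request of $x$ is contained in the corresponding request of $x'$. Part (b) is greedy interval coloring.

For (c), give label $j$ to the requests of $y^j$. The left side of (2) counts the label-$j$ requests that start by round $r$. The term $F_r^{j-1}$ counts the label-$(j-1)$ requests that end before $r$. Process the label-$j$ requests by increasing start. By (2), each can follow an unused label-$(j-1)$ request that has already ended, or else begin one of $b_j$ new chains. Labels increase along a chain, so chains have size at most $\ell$. For the converse, label each request by its position in its chain. ∎

## 5 Approximate Winner Determination

**Theorem 1.** In every format and for every $0<\varepsilon\le1/2$, $\varepsilon$-WAV can be solved deterministically in time $(1/\varepsilon)^{O(m)}\mathrm{poly}(n+t)$. With each YES answer, the algorithm returns at most $(1+\varepsilon)t$ votes that make $c$ win. For a constant length limit, the constant in the exponent depends on $\ell$.

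Running the algorithm for every candidate gives the list in Example 1. If $c$ is not already the winner, trying $t=1,\dots,n+1$ approximates $\mathrm{opt}(c)$ within a factor $1+\varepsilon$.

We first give the intuition. Rounding up the votes held by one candidate raises the score that the others must match when it is eliminated. Errors therefore accumulate over as many as $m$ rounds. A uniform grid would need spacing about $\varepsilon t/m^2$, which leaves $m^{\Omega(m)}$ states. However, an error passes on only when its candidate is eliminated. A candidate with $s$ rounds left can thus use a grid that is $s$ times coarser.

Let $\eta$ be the power of two, possibly below 1, with $\varepsilon t/(2m^2)<\eta\le\varepsilon t/m^2$. For $s\ge1$ put
$$g(s)=\max\{1,\ \eta\,2^{\lfloor\log_2s\rfloor}\}.$$
Then $g(s)$ is an integer dividing $g(s+1)$, and
$$g(s)-1\le\eta s,\qquad g(s)\ge\frac{\varepsilon ts}{4m^2}.$$
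Write $\lceil a\rceil_g$ for the least multiple of $g$ that is at least $a$.

**Lemma 3.** For every schedule $x$ there is a schedule $\tilde x$ for the same order such that

- $\tilde x_r(i)\le x_r(i)+\eta\,\mathrm{pos}(i)$;
- $\tilde x_r(e_r)=\tilde x_{r-1}(e_r)$;
- $g(\mathrm{pos}(i)-r)$ divides $\tilde x_r(i)$ whenever $r<\mathrm{pos}(i)$.

*Proof.* Set $\tilde x_0=0$ and $\tilde x_r(e_r)=\tilde x_{r-1}(e_r)$. For $i\in S_{r+1}$, set
$$\tilde x_r(i)=\max\Big\{\tilde x_{r-1}(i),\ \big\lceil\tilde x_r(e_r)+\Delta_{S_r}(e_r,i)\big\rceil_{g(\mathrm{pos}(i)-r)}\Big\}.\tag{3}$$
This is a schedule, and divisibility holds because $g(s)$ divides $g(s+1)$.

We prove the error bound by induction on $r$. It holds for $\tilde x_r(e_r)$ and for the first term of (3), since $x$ is nondecreasing. The second term is at most
$$x_r(e_r)+\eta r+\Delta_{S_r}(e_r,i)+\eta(\mathrm{pos}(i)-r)\le x_r(i)+\eta\,\mathrm{pos}(i).\qquad∎$$

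Call a vector $u\in\mathbb Z_{\ge0}^S$ *coarse* if its sum is at most $2t$ and $S$ can be numbered $i_1,i_2,\dots$ so that $g(s)$ divides $u(i_s)$ for every $s$.

**Lemma 4.** There are $(1/\varepsilon)^{O(m)}$ pairs $(S,u)$ with $u$ coarse. They can be listed in time $(1/\varepsilon)^{O(m)}\mathrm{poly}(t)$.

*Proof.* There are $2^m$ sets $S$. A numbering matters only through the nested sets $\{i_s:s<2^j\}$. Choose these from the largest down, each as a subset of the previous one. Their sizes decrease geometrically, so there are at most $2^{3m}$ choices.

Fix a choice and let $\theta=m/t$. Give each vector $u$ that meets the divisibility conditions the weight $\exp(\theta(2t-\sum_i u(i)))$. This weight is at least 1 when the sum is at most $2t$. Since $1/(1-\exp(-a))\le1+1/a$, the number of coarse vectors for this choice is at most
$$\exp(2m)\prod_{s=1}^{m}\Big(1+\frac1{\theta g(s)}\Big)\le\exp(2m)\prod_{s=1}^m\Big(1+\frac{4m}{\varepsilon s}\Big)\le\exp(2m)\Big(\frac4\varepsilon\Big)^m\binom{2m}{m}.$$
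Backtracking lists them without dead ends. ∎

*Proof of Theorem 1.*

**No length limit.** Build a directed graph on the pairs $(S,u)$ with $c\in S$ and $u$ coarse. For $e\in S\setminus\{c\}$, add an arc from $(S,u)$ to $(S\setminus\{e\},u')$ if
$$u'(i)\ge\max\{u(i),\ u(e)+\Delta_S(e,i)\}\ \text{ for all }i\in S\setminus\{e\},\qquad u(e)+\sum_iu'(i)\le(1+\varepsilon)t.$$
Answer YES if $(M,0)$ reaches a node whose set is $\{c\}$. Lemma 4 gives the running time.

Such a path defines an order and a schedule. On its $r$-th arc, put $x_r(e)=u(e)$ and $x_r(i)=u'(i)$ for the other candidates. Round $m$ repeats the last value for $c$. All loads are at most $(1+\varepsilon)t$, so Lemmas 1 and 2(b) produce the required votes.

Conversely, suppose $\mathrm{opt}(c)\le t$. Take the schedule $x$ from Lemma 1 and round it by Lemma 3. The loads of $\tilde x$ are at most $t+\eta m^2\le(1+\varepsilon)t$. The restriction of $\tilde x_r$ to $S_{r+1}$ is coarse under the numbering $s=\mathrm{pos}(i)-r$. These restrictions form an accepting path.

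**Constant length limit.** Put $\xi=\lfloor\varepsilon t/m\rfloor$ and $\nu=\lfloor\varepsilon t/(\ell m)\rfloor+1$, and let
$$b_1=t+m\xi+m(\nu-1),\qquad b_j=m(\nu-1)\quad(2\le j\le\ell).$$
Then $\sum_jb_j\le(1+2\varepsilon)t$.

We extend the graph. The node reached after round $r$ also records $e_r$, the values $y^j_r(i)$ for $i\in S_r$, and the values $F^j_r$. All these values are nonnegative multiples of $\nu$. An arc additionally requires that

- the values $y^j(i)$ do not decrease, and $F^j$ is updated according to its definition;
- $\sum_jy^j_r(i)\ge x_r(i)$ for all $i\in S_r$;
- inequality (2) holds in round $r$.

Round $m$ again repeats the last values for $c$, which preserves (2).

By (2), the at most $m+1$ values recorded for one label $j$ sum to at most $b_1+\dots+b_j\le2t$. This is fewer than $2\ell m/\varepsilon$ units of $\nu$. The number of nodes therefore grows by a factor $(\ell/\varepsilon)^{O(\ell m)}$. By Lemma 2(a) and (c), an accepting path gives a schedule that fits into $(1+2\varepsilon)t$ votes.

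Now suppose a schedule $x$ fits into $t$ votes. Decompose it by Lemma 2(c). For $r\ge1$, replace $y_r^1$ by $\lceil y_r^1+\xi\rceil_\nu$, and replace every other $y_r^j$ by $\lceil y_r^j\rceil_\nu$. The new arrays sum to at least $\tilde x$, because $\tilde x\le x+\xi$.

The left side of (2) has one term per candidate. It therefore grows by at most $m(\nu-1)$, plus $m\xi$ when $j=1$. The term $F_r^{j-1}$ does not decrease. So (2) holds with our choice of $b$, and there is an accepting path. Running this algorithm with $\varepsilon/2$ in place of $\varepsilon$ completes the proof. ∎

## 6 Exact Winner Determination

**Theorem 2.** In every format, WAV can be solved in time $m^{O(m)}\mathrm{poly}(n+t)$. For a constant length limit, the constant in the exponent depends on $\ell$.

*Proof.* Enumerate the orders ending in $c$. Recursion (3) with $g\equiv1$ produces a schedule that lies below every other schedule for the order, by the proof of Lemma 3 with $\eta=0$. By Lemma 2(a), we need only test this schedule. Discard the order if a load exceeds $t$. For $\ell=m$ nothing else needs checking, and this is the algorithm of [4, 15].

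For constant $\ell$, we must label the requests so that the $\ell m$ inequalities (2) hold with $b=(t,0,\dots,0)$. A labeled request contributes $-1$, $0$, or $1$ to the slack of each inequality. There are at most $m^2$ distinct intervals.

**Step 1: bundling.** Consider an interval that occurs $\mu$ times. If $\mu\le\ell+1$, keep all its copies single. Otherwise keep $\mu_0\in\{\ell,\ell+1\}$ copies single, where $\mu_0\equiv\mu\pmod2$. Pair up the rest and repeat the procedure on the pairs. This yields at most $\ell+1$ bundles of each size $1,2,4,\dots$.

Every distribution of the $\mu$ copies among the labels can be obtained by giving each bundle one label. Indeed, the number of labels with an odd share is at most $\mu_0$ and has the same parity as $\mu_0$. Give each of these labels one single copy, and hand out the other single copies two at a time. All remaining shares are even, so induction applies to the pairs.

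**Step 2: dynamic programming.** Label the bundles in order of increasing size. While treating size $2^a$, keep the set of attainable vectors $\lfloor\text{slack}/2^a\rfloor$. All later contributions are multiples of $2^a$, so these vectors suffice to decide whether the final slack can be nonnegative.

The bundles treated so far contain fewer than $2^{a+1}(\ell+1)m^2$ requests. Each coordinate therefore takes $O(\ell m^2)$ values, and there are $(\ell m)^{O(\ell m)}$ vectors. ∎

## 7 Lower Bounds

**Theorem 3.** Assume ETH. There is a constant $\gamma>0$ such that the following hold in every format.

(a) For every fixed $0<\varepsilon\le1/6$, no algorithm solves $\varepsilon$-WAV in time $(1/\varepsilon)^{\gamma m}\mathrm{poly}(n+t)$.

(b) No algorithm solves WAV in time $m^{\gamma m}\mathrm{poly}(n+t)$.

Both statements hold when $n+t$ is polynomial in $m$. They also hold for the question of whether the absent votes can defeat the winner of the known votes.

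The proof passes through an ordering problem.

**Definition 3 (window instance).** There are $k$ items and $Z$ constraints. Constraint $z$ has an integer weight $a_z(i)$ for each item $i$, two positions $0\le p_z<p'_z\le k$, and an integer bound $\beta_z$. Given an ordering of the items, let $A_z(p)$ be the total $a_z$-weight of the first $p$ items. The ordering is *feasible* if
$$A_z(p'_z)-A_z(p_z)\le\beta_z\qquad\text{for all }z.$$
It is *$K$-light* if $|A_z(p_z)|\le K$ for all $z$.

### 7.1 From Formulas to Windows

**Lemma 5.** Let $\varphi$ be a 3-CNF formula with at most $q$ variables and at most $q$ clauses. Let $h$ be an integer with $1\le h\le\frac16\log_7q$. In time $2^{o(q)}$ one can list window instances with $k=\Theta(q/h)$ and $Z=O(q/h)$, whose weights and bounds have absolute value $q^{O(1)}$, such that:

- if $\varphi$ is satisfiable, some instance has a feasible $2^h$-light ordering;
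- otherwise, no instance has a feasible ordering.

The hidden constants do not depend on $h$.

*Proof.* Repeat literals so that each clause has exactly three. A *digit* is a nonzero vector in $\{0,1\}^3$, and a *word* is a sequence of $h$ digits. There are $7^h\le q^{1/6}$ words, which we number.

**Tables.** Let $R=\lceil q^{1/3}\rceil$ and $W=\lceil q/(Rh)\rceil$. Consider two tables of words, $T_1$ and $T_2$, each with $R$ rows and $W$ columns. Give each variable its own digit in $T_1$. The first bit of that digit is the variable's value. Give each clause its own digit in $T_2$, meant to list the truth values of its three literals.

Each occurrence of a literal gives a *check*: its value according to $T_1$ must equal its value according to $T_2$. Since digits are nonzero, $\varphi$ is satisfiable if and only if the tables can be filled so as to pass all checks.

Group the checks by the row $r$ of $T_1$ and the row $r'$ of $T_2$ that they involve. Split each group into *batches* of at most $h$ checks. There are at most $3q/h+R^2=O(q/h)$ batches. Read the two bit strings compared in a batch as binary numbers. The batch then becomes one equation
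$$\sum_{s=1}^Wf_1(s,T_1[r,s])=\sum_{s=1}^Wf_2(s,T_2[r',s]).\tag{4}$$
Here $f_1,f_2$ are nonnegative integer functions that depend on the batch, and both sides are always less than $2^h$.

**Items.** Guess the multiset of $R$ words in each column of each table. There are at most $(R+1)^{2W7^h}=2^{O(q^{5/6}\log q)}$ guesses, and each gives one instance. For every occurrence of a word in column $s$ of table $\tau$, create two items carrying that word. Their *types* are $(\tau,s,+)$ and $(\tau,s,-)$. Thus $k=4RW=\Theta(q/h)$.

**Positions.** Divide the positions into consecutive blocks of length $2W$. There is one block for each row of $T_1$, followed by one for each row of $T_2$. The positions in a block of table $\tau$ have the types
$$(\tau,1,+),\dots,(\tau,W,+),\ (\tau,1,-),\dots,(\tau,W,-).$$

**Constraints.** We impose the following equations, each written as two inequalities. Unspecified weights are zero.

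1. For each position $p$, the number of items of $p$'s type among the first $p$ items equals the number of positions of that type among $1,\dots,p$.
2. For each block of table $\tau$ and each column $s$, give an item of type $(\tau,s,\pm)$ the weight $\pm$(the number of its word). The total weight from the start of the ordering to the end of the block is zero.
3. For each batch, give an item of type $(\tau,s,\pm)$ with word $\omega$ the weight $\pm f_\tau(s,\omega)$. Require $A(p')-A(p)=0$, where $p$ and $p'$ are the ends of the first halves of the blocks for row $r$ of $T_1$ and row $r'$ of $T_2$.

There are $O(q/h)$ constraints in total.

**Correctness.** By induction on positions, the first family says that each item occupies a position of its own type. By induction on blocks, the second family then says that the two items of a column within a block carry the same word. The orderings satisfying both families therefore describe exactly the fillings of the tables with the guessed multisets.

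For such an ordering, every complete block has weight zero in the third family. Hence $A(p)$ and $A(p')$ are the two sides of (4), and the third family says that all checks pass.

Finally, the first two families have $p_z=0$, and the third has $|A_z(p_z)|<2^h$. So every feasible ordering is $2^h$-light. ∎

### 7.2 From Windows to Elections

**Lemma 6.** Given a window instance with $k,Z\ge1$ and an integer $K\ge1$, one can construct a number $t$ and an election with $\Theta(k+Z)$ candidates, including $c$ and $d$, such that $d$ wins on the known votes and:

(i) if there is a feasible $K$-light ordering, then $t$ added votes can make $c$ win;

(ii) if there is no feasible ordering, then $d$ wins whenever fewer than $(1+\frac1{2K})t$ votes are added.

This holds in every format with $\ell\le m$. The construction time and $n+t$ are polynomial in $k$, $Z$, $K$, and the largest absolute value of a weight or bound.

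*Proof.* We first give the intuition. The absent votes choose the order in which the items are eliminated. Each constraint has a *register* candidate. At the start of the constraint's window, absent votes must lift the register to a prescribed score. The register then collects the weights of the items eliminated within the window, and is eliminated at its end. If the constraint is violated, the register's score is too high, and many *witness* candidates need absent votes to outlast it. Those votes never reach $c$, who needs $t$ of them.

**Absent votes.** Let $\alpha\ge1$ be an integer bounding all $|a_z(i)|$ and $|\beta_z|$. Put
$$t=k^2+2kKZ,\qquad U=k+Z,$$
$$G=20(t+k^2\alpha),\qquad H=(Z+1)G,\qquad B=100U(k+3)H.$$

**Candidates.** The *core* consists of the $k$ items, a register $z$ and a *writer* $u_z$ for each constraint, $U$ witnesses, and two candidates $w$ and $c$. Let $m_0$ be its size. There are also $3m_0$ *supporters* and the candidate $d$.

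In tie-breaking, $w$ loses to $c$, writers lose to registers, and registers lose to witnesses. Any fixed priority order achieves this after renaming the candidates.

**Timeline.** We define a sequence of elimination *events*, each with a *level*. For $p=0,1,\dots,k$ in turn:

- If $p\ge1$, the $p$-th *item event* eliminates some item. Its level is $B+pH$.
- Next come the writers $u_z$ with $p_z=p$ and the registers $z$ with $p'_z=p$, in a fixed order. There are at most $Z$ of them, and their levels are $B+pH+G,\ B+pH+2G,\dots$.

The last event eliminates $w$ and has level $B+(k+2)H$. Consecutive levels differ by at least $G$.

Write $\lambda(\cdot)$ for the level of a writer, a register, or $w$. Number the registers $z_1,\dots,z_Z$ by increasing level, and put $\lambda(z_{Z+1})=\lambda(w)+G$. Define
$$L_z=\lambda(z)-\lambda(u_z)-k\big(\beta_z+\alpha(p'_z-p_z)\big)>0.$$

**Known votes.** The table gives the top two places of every known vote.

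| First choice | Number of votes | Specified second choices | Second choice of the rest |
|---|---|---|---|
| item $i$ | $B+H$ | $H$ for each other item; $k(a_z(i)+\alpha)$ for each register $z$ | $d$ |
| writer $u_z$ | $\lambda(u_z)$ | $L_z$ for $z$; $G$ for $c$ | $d$ |
| register $z=z_s$ | $\lambda(u_z)-k(K+\alpha p_z)$ | $\lambda(z_{s+1})-\lambda(z_s)$ for each witness | $u_z$ |
| each witness | $\lambda(z_1)$ | none | $w$ |
| $w$ | $\lambda(w)$ | none | $c$ |
| $c$ | $\lambda(w)-t-ZG$ | none | $d$ |
| each supporter | $3B/2$ | none | $c$ |
| $d$ | $2m_0B$ | none | $c$ |

If the format requires more places, put $d$ third unless it is already ranked, and continue arbitrarily. While $d$ stands, a vote that has lost its top two choices is thus exhausted or counts for $d$.

Each core candidate has between $0.99B$ and $1.01B$ first places. The specified second choices in a row use at most $B/100$ of them, so the table is well defined. The size bounds in the lemma are immediate.

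**Scores.** For later use in Section 8, we analyze the count when at most $2t$ votes are added and at most $t$ known votes are deleted. Call the rounds up to and including the first elimination of $c$ or $w$ the *opening*. We record three facts.

*Fact A. If $c$ is eliminated before $w$, then $d$ wins.* While $d$ stands, a core candidate other than $c$ has score at most $1.01m_0B+2t$, and a supporter has at most $3B/2+2t$. Both are below $2m_0B-t$. So $d$ outlasts every candidate other than $c$.

*Fact B. No candidate with score above $1.02B$ is eliminated in the opening.* Until $w$, $d$, or a supporter is eliminated, $c$ has score at most $\lambda(w)+t\le1.02B$. The supporters and $d$ have more than this, so they survive the opening, and the bound on $c$ persists throughout it.

*Fact C.* Suppose that the eliminations so far have followed the timeline, that $p$ items are gone, and that $w$ still stands. Before any additions or deletions, the known votes give the following scores. Each item has $B+(p+1)H$. Each writer and $w$ has its level. Each witness has the level of the next register, or $\lambda(z_{Z+1})$ if none remains. Register $z$ has
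$$\lambda(u_z)+k\big(A_z(p)-K+\alpha(p-p_z)\big)\quad\text{while }u_z\text{ stands},\tag{5}$$
$$\lambda(z)+k\big(A_z(p)-K-\beta_z+\alpha(p-p'_z)\big)\quad\text{afterwards}.\tag{6}$$

Define the *nominal score* of an item as $B+(p+1)H$, and that of a writer or $w$ as its level. The nominal score of register $z$ is $\lambda(u_z)$ in case (5) and $\lambda(z)$ in case (6). Including additions and deletions, each of these candidates is within $4t+3k^2\alpha\le G/5$ of its nominal score.

**Suppose there is a feasible $K$-light ordering.** Add the following votes:

- $p-1$ votes $[i\succ c]$ for the item $i$ in position $p$;
- $k(K-A_z(p_z))$ votes $[z\succ c]$ for each register $z$, a number between $0$ and $2kK$;
- votes with $c$ first, to bring the total to $t$.

We show by induction that the count follows the timeline, with the items in the given order. Before the last event, $c$ exceeds the current level by more than $G$. By Fact C, any other candidate whose nominal score exceeds the current level is safe. The witnesses are safe except possibly at register events. The remaining comparisons are these.

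- At an item event, all items have the same known score. The intended item has the fewest added votes.
- At the event of $u_z$, (5) shows that $z$ has score exactly $\lambda(u_z)$. The writer loses the tie.
- At the event of $z$, (6) gives it the score $\lambda(z)+k(A_z(p'_z)-A_z(p_z)-\beta_z)\le\lambda(z)$. The witnesses have $\lambda(z)$, so $z$ is eliminated.
- At the last event, $c$ has received $G$ votes from every writer and all $t$ added votes. It ties with $w$, and $w$ is eliminated.

Now $c$ has score at least $2B$. The witnesses are eliminated next, followed by the supporters. In the final, $c$ has more than $4.5m_0B$ votes and $d$ has at most $3.01m_0B$. This proves (i).

**Suppose $d$ does not win.** By Fact A, $w$ is eliminated before $c$. Let $\rho\le t$ be the number of deleted votes whose first choice is $w$, a writer, or an item.

**Step 1. When $w$ is eliminated, every writer is gone, and $c$ holds at least $t-\rho$ added votes.** At that moment $w$ has score at least $\lambda(w)-\rho$. The known score of $c$ is at most $\lambda(w)-t$, less $G$ for each standing writer. Both claims follow, since at most $2t<G$ votes are added.

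**Step 2. The opening follows the timeline.** No witness is eliminated in the opening. Otherwise $w$ would rise above $1.9B$ and, by Fact B, could not be eliminated before $c$. Likewise, no register is eliminated before its writer. Otherwise that writer would rise above $1.9B$ and survive the opening, contrary to Step 1.

Thus the next candidate eliminated is always an item, a writer, a register whose writer is gone, or $w$. Assume the timeline has been followed so far. By Fact C, each such candidate is within $G/5$ of the level of its own event, or of the next item event in the case of an item. Distinct levels differ by at least $G$, so the next event occurs as planned.

**Step 3. If the resulting item ordering is infeasible, each witness holds at least $k-2\rho$ added votes at the end of the opening.** Let $z$ be a violated constraint. When $u_z$ is eliminated, register $z$ has score at least $\lambda(u_z)-\rho$. From then until its own elimination, it gains at least
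$$L_z+k\big(A_z(p'_z)-A_z(p_z)+\alpha(p'_z-p_z)\big)-\rho$$
votes. It is therefore eliminated with score at least $\lambda(z)+k-2\rho$.

Each witness has known score at most $\lambda(z)$ in that round and survives it. So it holds at least $k-2\rho$ added votes, and it keeps them throughout the opening.

**Conclusion.** Take no deletions, so that $\rho=0$. Step 1 shows that $d$ wins when nothing is added. If there is no feasible ordering, Steps 1 and 3 show that defeating $d$ takes at least $t+kU$ added votes. Since $t\le2K\cdot kU$, this proves (ii). ∎

*Proof of Theorem 3.* Apply Lemma 5 to a formula with $q$ large. Apply Lemma 6 with $K=2^h$ to each resulting instance. We obtain $2^{o(q)}$ elections, each with $m\le Cq/h$ for an absolute constant $C$. Also $m=\Omega(q/\log q)$, so $n+t$ is polynomial in $m$.

If the formula is satisfiable, then $\mathrm{opt}(c)\le t$ in one of these elections. Otherwise, in all of them, $d$ wins against any fewer than $(1+\frac1{2K})t$ added votes. Put $\gamma=\sigma/(35C)$.

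For (a), take $h=\lfloor\log_2(1/(3\varepsilon))\rfloor\ge1$. Then $\varepsilon<1/(2K)$, so an algorithm for $\varepsilon$-WAV separates the two cases. Since $1/\varepsilon<6\cdot2^h\le2^{4h}$, the supposed algorithm would decide the formula in time $2^{4\gamma Cq+o(q)}$.

For (b), take $h=\lfloor\frac16\log_7q\rfloor$. For large $q$ we have $\log_2m\le\log_2q\le34h$. The supposed algorithm would decide the formula in time $2^{34\gamma Cq+o(q)}$.

Both bounds are $O(2^{\sigma q})$, contradicting ETH. Since $d$ is the winner of the known votes, the same elections prove the last statement of the theorem. ∎

## 8 Margin of Victory

Replacing votes is more powerful than adding them, because a deletion lowers a score that many candidates must match. We handle this with one extra candidate on which all deletions are best spent.

**Theorem 4.** Assume ETH. There is a constant $\gamma>0$ such that, in every format, no algorithm computes the STV margin of victory in time $m^{\gamma m}\mathrm{poly}(n)$. This holds even when $n$ is polynomial in $m$.

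*Proof.* Modify the election of Lemma 6 as follows.

- Add a core candidate $\kappa$ that loses all ties. Its elimination is a new first event, of level $B-G$.
- Give $\kappa$ exactly $B-G$ first places, and reduce the first places of each witness to $B-G-t$.
- For each witness, let $\lambda(z_1)-(B-G-t)$ of the votes of $\kappa$ rank that witness second. The other votes of $\kappa$ rank $d$ second.

The size estimates remain valid. Once $\kappa$ is gone, the other core candidates have the same known scores as before. Facts A–C and Steps 1–3 therefore apply, with $\kappa$ as the first event. In particular, $d$ wins the unchanged election.

**Suppose there is a feasible $K$-light ordering.** Replace $t$ votes $[\kappa\succ d]$ by the $t$ votes used for Lemma 6(i). Then $\kappa$ ties with the witnesses and is eliminated first. The count continues as before, so the margin is at most $t$.

**Suppose there is no feasible ordering.** Assume that replacing at most $t$ votes defeats $d$. Let $\rho_0$ of the deleted votes have first choice $\kappa$, so that $\rho_0+\rho\le t$. Let $y$ be the least number of added votes held by a witness at the end of the opening.

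Surviving the first round requires $y\ge t-\rho_0\ge\rho$. Step 3 gives $y\ge k-2\rho$. Together these imply $y\ge1$. By Step 1, the number of added votes is at least
$$t-\rho+Uy\ge t+(U-1)y>t,$$
a contradiction. So the margin exceeds $t$.

The calculation in the proof of Theorem 3(b) now applies. ∎

## 9 Conclusion and Future Work

We studied STV with absent votes, under a constant length limit or no limit. Assuming ETH, finding the possible winners takes time $m^{\Theta(m)}$. Allowing a fixed slack $\varepsilon\le1/6$ in the number of absent votes reduces this to $(1/\varepsilon)^{\Theta(m)}$. In the worst case, then, no exact method beats the search over elimination orders by more than a constant factor in the exponent, while a slightly cautious forecast avoids that search.

Several questions remain. The base of our approximation scheme is large, and we do not claim that it outperforms branch and bound on real contests. Our upper bounds also weaken when the length limit grows with $m$ but stays below it. Finally, we have only a lower bound for the margin of victory. Whether the margin has a single-exponential approximation scheme is open.

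## References

[1] J. Bartholdi and J. Orlin. Single transferable vote resists strategic voting. *Social Choice and Welfare* 8, 1991.

[2] M. Blom, P. Stuckey, V. Teague, and R. Tidhar. Efficient computation of exact IRV margins. arXiv:1508.04885, 2015.

[3] H. Bodlaender and K. Jansen. Restrictions of graph partition problems. Part I. *Theoretical Computer Science* 148, 1995.

[4] T. Coleman and V. Teague. On the complexity of manipulating elections. *CATS*, 2007.

[5] V. Conitzer, T. Sandholm, and J. Lang. When are elections with few candidates hard to manipulate? *Journal of the ACM* 54(3), 2007.

[6] M. Cygan, F. Fomin, A. Golovnev, A. Kulikov, I. Mihajlin, J. Pachocki, and A. Socała. Tight lower bounds on graph embedding problems. *Journal of the ACM* 64(3), 2017.

[7] S. Deshpande, N. Garg, and S. Jacobson. Optimal strategies in ranked choice voting. arXiv:2407.13661, 2024.

[8] S. Deshpande, N. Garg, and S. Jacobson. Simpler than you think: The practical dynamics of ranked choice voting. arXiv:2602.14329, 2026.

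[9] Q. Han, A. Marian, and L. Xia. Determining winners in elections with absent votes. arXiv:2310.07150, 2023.

[10] Q. Hillebrand, P. Manurangsi, V. Suppakitpaisarn, and P. Vajanopath. Decisive margins in differentially private voting. arXiv:2608.18772, 2026.

[11] O. Ibarra and C. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM* 22(4), 1975.

[12] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63(4), 2001.

[13] K. Jansen, K. Kahler, L. Pirotton, and M. Tutas. New algorithm for combinatorial $n$-folds and applications. *IPEC*, 2025.

[14] K. Jansen and L. Rohwedder. On integer programming, discrepancy, and convolution. *Mathematics of Operations Research* 48(3), 2023.

[15] A. Jelvani and A. Marian. Identifying possible winners in ranked choice voting elections with outstanding ballots. *HCOMP*, 2022. arXiv:2206.12741.

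[16] D. Lokshtanov, D. Marx, and S. Saurabh. Slightly superexponential parameterized problems. *SIAM Journal on Computing* 47(3), 2018.

[17] T. Magrino, R. Rivest, E. Shen, and D. Wagner. Computing the margin of victory in IRV elections. *EVT/WOTE*, 2011.

[18] L. Xia. Computing the margin of victory for various voting rules. *ACM EC*, 2012.
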